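# Sharp Limits on the Robustness of False Discovery Proportion Claims for Independent Outcomes in Matched Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an observational study with several outcomes, the claim that at most $r$ of them are unaffected by treatment can withstand more hidden bias than separate sensitivity analyses suggest. Lin and Fogarty (2025) obtain this gain through a closed sensitivity analysis. We determine how large the gain can be under Rosenbaum's model, for independent outcomes with fixed scores, as the number of matched pairs grows. If separate analyses support the claim up to a bias $\gamma$, the closed analysis supports it up to at most $G_{r+1}(\gamma)$, an explicit ratio of binomial expectations. For instance, $G_2(\gamma)=\gamma^2$ and $G_3(\gamma)=\gamma^2(\gamma+3)/4$. We construct studies attaining the bound for every $r\ge1$ and $\gamma\ge1$. The proof rests on a sharp inequality for sums of independent variables that need not be symmetric or identically distributed. We also give sharp extensions to two kinds of dependence, the sharp first-order gain with multiple controls, and, under a likelihood ratio condition, a limit for every valid procedure.

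## 1 Introduction

A sensitivity analysis reports how much unmeasured confounding it would take to explain an observed association. When there are several outcomes, one set of assignment probabilities governs all of them. A bias that explains one outcome may fail to explain another, so explaining several at once can require a larger bias than explaining each in turn (Fogarty and Small, 2016; Rosenbaum, 2016).

Lin and Fogarty (2025) combine this idea with the simultaneous confidence bounds of Goeman and Solari (2011) for the false discovery proportion (FDP). Their *generalized sensitivity value* $\Gamma^*(\mathcal R,r)$ is the bias needed to overturn the claim that at most $r$ outcomes in a set $\mathcal R$ are unaffected. They prove that it is never smaller than the *naive* value computed from separate worst-case $p$-values. They do not say how much larger it can be.

Related work studies the gain through design sensitivity, the large-sample limit of a sensitivity value (Rosenbaum, 2004). Heng et al. (2021) show that a common bias can make the design sensitivity of two statistics strictly exceed that of either one. Rosenbaum (2016), Cohen et al. (2020) and Bekerman et al. (2026) optimize over linear combinations of outcomes, and Frazier et al. (2026) allow confounding to differ among outcomes. These calculations start from a specified distribution of the data. We know of no earlier sharp upper bound in terms of the individual design sensitivities.

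We give such a bound for independent outcomes in matched pairs. The limiting generalized sensitivity value lies between the limiting naive value $\gamma$ and an explicit function $G_{r+1}(\gamma)$, and both ends are attained. The upper bound does not involve the number of outcomes or the shapes of their distributions. Replacing the Bonferroni local tests by Scheffé or chi-bar-squared tests does not raise it.

The main step is a probability inequality. At $\gamma=1$ it bounds the mean absolute deviation of a sum by those of its terms. For that problem, Tukey (1946) found the best constant for terms with median zero, and Mattner (2003) found it for identically distributed terms with mean zero. Kleinberg and Yuan (2013) give the correct order for general mean-zero terms. Our inequality shows that Mattner's constant holds without identical distributions, and it gives the best constant for every $\gamma>1$. The result resembles the optimal composition theorems of differential privacy (Kairouz et al., 2015; Dong et al., 2020), which optimize a different functional.

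### 1.1 Motivating example: two affected outcomes among four

In their study of childhood abuse, Lin and Fogarty consider the claim that at least two of neuroticism, closeness to spouse, anger and agreeableness are affected. Here $r=2$. The naive value is 1.32, and their method raises it to 1.41.

How much could an investigator have hoped for? With independent outcomes in a large paired study, a naive value of 1.32 can rise to $G_3(1.32)\approx1.88$ and no further. Reaching $\Gamma=2$ requires a naive value above 1.35. The actual study has a finite sample, uses full matching and does not assume independent outcomes, so these figures serve only as a benchmark for it.

Section 2 introduces the procedures and their limits. Section 3 gives the sharp bounds for pairs, and Section 4 treats multiple controls and arbitrary procedures. Section 5 evaluates the bounds numerically. Proofs are in the Supplementary Material.

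## 2 Sensitivity analysis with multiple outcomes

### 2.1 Matched sets and the closed sensitivity analysis

There are $B$ matched sets, each with one treated unit and $m-1$ controls, and there are $K$ outcomes. Let $H_k$ be Fisher's sharp null for outcome $k$. Let $V(\mathcal R)$ count the true nulls in $\mathcal R\subseteq[K]$.

Unit $i$ in set $b$ has a score $q_{bik}$, computed by a fixed rule from that set's responses on outcome $k$, without reference to treatment. We label the treated unit $i=1$, so the observed statistic is $t_k=\sum_b q_{b1k}$.

Rosenbaum's (2002) model $\mathcal P_\Gamma$ allows any probability vectors $(\varrho_{b1},\ldots,\varrho_{bm})$ with $\varrho_{bi}\le\Gamma\varrho_{bi'}$ for all $i,i'$. Under $H_k$ and a configuration $\varrho$, the statistic has mean and variance
$$
\mu_{k,\varrho}=\sum_{b,i}\varrho_{bi}q_{bik},\qquad
\sigma^2_{k,\varrho}=\sum_b\Big\{\sum_i\varrho_{bi}q_{bik}^2-\Big(\sum_i\varrho_{bi}q_{bik}\Big)^2\Big\}.
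$$
The local sensitivity test rejects a nonempty set $\mathcal J$ when
$$
\min_{\varrho\in\mathcal P_\Gamma}\max_{k\in\mathcal J}
\frac{|t_k-\mu_{k,\varrho}|}{\sigma_{k,\varrho}}\ge\Phi^{-1}\Big(1-\frac{\alpha}{2|\mathcal J|}\Big).
$$
Lin and Fogarty's upper bound $v^*_\Gamma(\mathcal R)$ for $V(\mathcal R)$ is the largest $|\mathcal J\cap\mathcal R|$ among sets $\mathcal J$ that are not rejected. Their generalized sensitivity value is
$$
\Gamma^*(\mathcal R,r)=\inf\{\Gamma\ge1:v^*_\Gamma(\mathcal R)>r\},\qquad 0\le r<|\mathcal R|.
$$
The naive value $\Gamma^{\rm naive}(\mathcal R,r)$ replaces $v^*_\Gamma(\mathcal R)$ by the number of hypotheses in $\mathcal R$ that Holm's procedure retains when applied to the separate worst-case $p$-values.

### 2.2 Large-sample limits

Throughout, $K$, $m$ and $\alpha<1/2$ are fixed. The matched sets are independent and identically distributed, the controls within a set are exchangeable, and the scores have finite second moments. Treatment effects may vary among units. Write $q_i\in\mathbb R^K$ for the scores of unit $i$ in a generic set. We assume that $Y=q_1-q_2$ has a nonsingular covariance matrix.

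For $x\in\mathbb R^m$, let $e_\Gamma(x)$ be the maximum of $\sum_i\varrho_ix_i$ over the probability vectors allowed in one set. Define
$$
h_\Gamma(w)=E\{w^\top q_1-e_\Gamma(w^\top q_1,\ldots,w^\top q_m)\}.
$$
Let $\tilde\Gamma(\mathcal J)$ be the supremum of those $\Gamma\ge1$ for which $h_\Gamma(w)>0$ for some $w$ supported on $\mathcal J$. Set it to one if there are none. Write $\gamma_k=\tilde\Gamma(\{k\})$ for the individual design sensitivities.

**Proposition 1.** *Almost surely as $B\to\infty$,*
$$
\Gamma^*(\mathcal R,r)\to\tilde\Gamma(\mathcal R,r):=\min_{\mathcal J\subseteq\mathcal R,\ |\mathcal J|=r+1}\tilde\Gamma(\mathcal J).
$$
*The naive value converges almost surely to $\tilde\Gamma^{\rm naive}(\mathcal R,r)$, the $(r+1)$th smallest $\gamma_k$ with $k\in\mathcal R$. For pairs,*
$$
\tilde\Gamma(\mathcal J)=\sup_{w\in\mathbb R^{\mathcal J}\setminus\{0\}}\frac{E(w^\top Y_{\mathcal J})^+}{E(w^\top Y_{\mathcal J})^-},\tag{1}
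$$
*where $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.*

Formula (1) is the familiar design sensitivity of the best linear combination (Rosenbaum, 2016; Cohen et al., 2020). The proof shows that when $\Gamma>\tilde\Gamma(\mathcal J)$, some configuration eventually makes $t_k=\mu_{k,\varrho}$ for every $k\in\mathcal J$. The upper bounds on $\tilde\Gamma$ below therefore apply to any local test that retains the null when all its statistics equal their expectations.

## 3 Sharp bounds for matched pairs

In this section $m=2$.

### 3.1 The largest improvement over the naive approach

For $n\ge2$ and $\gamma\ge1$, put
$$
p_j=\frac{\gamma j}{\gamma j+n-j},\qquad
G_n(\gamma)=\max_{1\le j\le n-1}\frac{E(N_j-j)^+}{E(N_j-j)^-},\qquad N_j\sim{\rm Bin}(n,p_j).\tag{2}
$$

**Theorem 1 (Sharp range of the gain).** *Let $1\le r<|\mathcal R|$, and suppose that $\gamma=\tilde\Gamma^{\rm naive}(\mathcal R,r)$ is finite. If the $Y_k$, $k\in\mathcal R$, are independent, then*
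$$
\gamma\ \le\ \tilde\Gamma(\mathcal R,r)\ \le\ G_{r+1}(\gamma).
$$
*For every such $r$ and $|\mathcal R|$, and every $\gamma\ge1$, each bound is attained by independent outcomes in a study with no hidden bias.*

**Example 1 (An extremal study).** Let $n=r+1$, and let $j$ attain the maximum in (2). Give every unit control response zero and treated response $\xi_k-j/n$ on outcome $k$, where the $\xi_k$ are independent Bernoulli$(p_j)$ variables. Assign treatment at random within pairs, and use the responses as scores. Every outcome has design sensitivity $\gamma$, and every set of $n$ outcomes has design sensitivity $G_n(\gamma)$.

The difficulty is to show that unequal weights and unequal, skewed distributions cannot do better. Define
$$
f_j(p)=P\{{\rm Bin}(n-1,p)\le j\}-\gamma P\{{\rm Bin}(n-1,p)\le j-1\},\qquad
c_n(\gamma)=\min_{1\le j\le n-1}f_j(p_j).
$$

**Lemma 1.** *Let $X_1,\ldots,X_n$ be independent and integrable, with $EX_k^+\le\gamma EX_k^-$ for all $k$. Their sum $S$ satisfies*
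$$
ES^-\ge c_n(\gamma)\sum_kEX_k^-,\qquad ES^+\le G_n(\gamma)\,ES^-.
$$
*Both constants are best possible. Moreover, $c_n(\gamma)>0$ and $G_n(\gamma)=1+(\gamma-1)/c_n(\gamma)$.*

The proof bounds $ES^-$ using the number of positive summands. This produces a mixture of counts whose generating polynomial has only real zeros. Newton's inequalities then compare the mixture with a binomial distribution.

At $\gamma=1$, Lemma 1 says that independent mean-zero variables satisfy
$$
E\Big|\sum_{k=1}^nX_k\Big|\ge\kappa_n\sum_{k=1}^nE|X_k|,\qquad
\kappa_n=P\big\{{\rm Bin}(n,\lfloor n/2\rfloor/n)=\lfloor n/2\rfloor\big\}.\tag{3}
$$
This is the extension of Mattner's inequality mentioned in Section 1.

To describe the growth of $G_n$, let
$$
\psi(\gamma)=\max_{0\le\theta\le1}\big[\log\{1+\theta(\gamma-1)\}-\theta\log\gamma\big].
$$
This maximal Kullback–Leibler divergence also appears in Dong et al. (2020). Hoeffding's lemma gives $\psi(\gamma)\le(\log\gamma)^2/8$.

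**Proposition 2.**

*(a) For fixed $n$, $\{G_n(\gamma)-1\}/(\gamma-1)\to1/\kappa_n$ as $\gamma\downarrow1$. Also, $1/\kappa_n\sim(\pi n/2)^{1/2}$ as $n\to\infty$.*

*(b) For fixed $\gamma>1$, $n^{-1}\log G_n(\gamma)\to\psi(\gamma)$.*

*(c) If $n\ge3$ and $\gamma>1$, then $G_n(\gamma)<\gamma^n$.*

For weak effects and large $r$, the closed analysis can thus multiply $\gamma-1$ by about $1.25\sqrt{r+1}$ at most. Independent Gaussian differences with equal standardized means give the factor $\sqrt{r+1}$, about 80% of this maximum.

### 3.2 Unequal individual sensitivities

Theorem 1 uses only one order statistic of the $\gamma_k$. The next bound uses all of them.

**Theorem 2 (Unequal sensitivities).** *If the $Y_k$, $k\in\mathcal J$, are independent and their $\gamma_k$ are finite, then*
$$
\tilde\Gamma(\mathcal J)\le1+\sqrt2\,\Big\{\sum_{k\in\mathcal J}(\gamma_k-1)^2\Big\}^{1/2}
\exp\Big[\Big\{2\sum_{k\in\mathcal J}(\log\gamma_k)^2\Big\}^{1/2}+\sum_{k\in\mathcal J}\psi(\gamma_k)\Big].
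$$
*The leading factor $\sqrt2$ cannot be reduced, and $\psi$ cannot be reduced at any $\gamma>1$.*

In particular, lifting a naive value $\gamma$ near one to a fixed target above one requires $r+1$ to be at least of order $(\gamma-1)^{-2}$.

### 3.3 Dependent outcomes

In the one-sided version of the analysis, the local tests use signed deviates and one-sided critical values. Proposition 1 then holds with $w$ restricted to be nonnegative. Recall that variables are *associated* if any two bounded, coordinatewise nondecreasing functions of them have nonnegative covariance.

**Proposition 3.** *Let $1\le r<|\mathcal R|$ and $\gamma=\tilde\Gamma^{\rm naive}(\mathcal R,r)<\infty$.*

*(a) Suppose that the law of $Y_{\mathcal R}$ is at least $\lambda$ times the product of its marginal laws, where $0<\lambda\le1$. Then*
$$
\tilde\Gamma(\mathcal R,r)\le1+\{G_{r+1}(\gamma)-1\}/\lambda.
$$
*Equality is attained for every $r$, $|\mathcal R|$, $\gamma$ and $\lambda$.*

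*(b) If the $Y_k$, $k\in\mathcal R$, are associated and both analyses are one-sided, then $\tilde\Gamma(\mathcal R,r)\le G_{r+1}(\gamma)$. This bound is attained.*

The following examples show that some such conditions are needed.

**Example 2 (Pairwise independence).** Take four differences in $\{-1,1\}$. With probability $1/3$ all equal one. Otherwise exactly two, chosen uniformly, equal $-1$. Each is negative with probability $1/3$, and any two are both negative with probability $1/9$. They are therefore pairwise independent, with $\gamma_k=2$. Their sum is never negative, so their joint design sensitivity is infinite.

**Example 3 (Two-sided tests under association).** Let $Y_1$ be standard normal, and let $Y_2=Y_1+\delta U$ with $U$ independent and uniform on $(0,1)$. These variables are associated, and both individual design sensitivities tend to one as $\delta\downarrow0$. Since $Y_2-Y_1>0$, the two-sided joint design sensitivity is infinite.

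## 4 Other designs and other procedures

### 4.1 Matching with multiple controls

Additional controls can change the individual design sensitivities. They do not change the largest first-order gain from combining outcomes.

**Proposition 4.** *Let $m\ge2$, and suppose that the arrays $(q_{1k},\ldots,q_{mk})$, $k\in\mathcal R$, are independent. Put $n=r+1\ge2$ and $\gamma=\tilde\Gamma^{\rm naive}(\mathcal R,r)$. If $\gamma-1<\kappa_n/2$, then*
$$
\tilde\Gamma(\mathcal R,r)\le1+\frac{\gamma-1}{\kappa_n-2(\gamma-1)}.
$$
*For every $m$, the supremum of $\{\tilde\Gamma(\mathcal R,r)-1\}/(\gamma-1)$ over these studies tends to $1/\kappa_n$ as $\gamma\downarrow1$.*

### 4.2 Arbitrary valid procedures

Return to pairs. Let $P_k$ be the joint law of the treated and control responses on outcome $k$. Let $P_k'$ be that law with the two responses exchanged. Consider the condition
$$
\gamma^{-1}\le dP_k/dP_k'\le\gamma.\tag{4}
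$$
It implies $\gamma_k\le\gamma$ for every choice of scores. For a binary outcome it is equivalent to $\gamma_k\le\gamma$ for McNemar's statistic.

Call a function $\hat v$ of the $B$ treated–control response pairs *valid at $\Gamma$* if $P\{V(\mathcal R)\le\hat v\}\ge1-\alpha$ for all potential outcomes and all $\varrho\in\mathcal P_\Gamma$.

**Theorem 3 (A limit for every valid procedure).** *Suppose that $r+1=n$ outcomes in $\mathcal R$ have independent response pairs satisfying (4) with $\gamma>1$. Let $\hat v$ be valid at $\Gamma$. If $\Gamma\ge\gamma^n$, then $P(\hat v\le r)\le\alpha$. For $\beta\in(0,1)$, we also have $P(\hat v\le r)\le\alpha+\beta$ whenever*
$$
\log\Gamma\ge\tfrac12n(\log\gamma)^2+(\log\gamma)\{2n\log(2B/\beta)\}^{1/2}.
$$

The tail calculation in the proof is the advanced composition argument of Dwork et al. (2010).

The limit $\gamma^n$ is attainable. Let $\mathcal R$ consist of $n$ independent binary outcomes, each with $P(Y_k=1)=\gamma P(Y_k=-1)>0$. Apply the sensitivity analysis for the sign test to the pairs with $Y_{\mathcal R}=\pm(1,\ldots,1)$. This set of pairs is fixed under the intersection null. The two signs occur in the ratio $\gamma^n$, so the test has design sensitivity $\gamma^n$.

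By Proposition 2(c), a statistic using interactions among outcomes can therefore pass the limit in Theorem 1 once $r\ge2$. Theorem 3 shows the cost. When $n(\log\gamma)^2$ is bounded, no valid procedure has power bounded above $\alpha$ at values of $\log\Gamma$ beyond the order $(n\log B)^{1/2}\log\gamma$.

## 5 Numerical illustration

For small $n$, (2) gives
$$
G_2(\gamma)=\gamma^2,\qquad G_3(\gamma)=\frac{\gamma^2(\gamma+3)}4,\qquad
G_4(\gamma)=\begin{cases}\dfrac{\gamma^3(\gamma+2)}{2\gamma+1},&\gamma\le2+\sqrt{13},\\[8pt]
\dfrac{\gamma^2(\gamma^2+8\gamma+18)}{27},&\gamma\ge2+\sqrt{13}.\end{cases}
$$
The two expressions for $G_4$ show that the extremal $j$ can change with $\gamma$.

| Naive value $\gamma$ | $G_2(\gamma)=\gamma^2$ | $G_3(\gamma)$ | $\gamma^3$ | $G_4(\gamma)$ | $\gamma^4$ |
|---|---|---|---|---|---|
| 1.25 | 1.56 | 1.66 | 1.95 | 1.81 | 2.44 |
| 1.50 | 2.25 | 2.53 | 3.38 | 2.95 | 5.06 |
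| 1.75 | 3.06 | 3.64 | 5.36 | 4.47 | 9.38 |
| 2.00 | 4.00 | 5.00 | 8.00 | 6.40 | 16.00 |

*Table 1. The limits in Theorems 1 and 3 for $r=1,2,3$.*

Tolerating more false discoveries relaxes the requirement on individual outcomes only slowly. With independent outcomes, reaching $\tilde\Gamma(\mathcal R,r)=2$ requires naive values of about 1.41, 1.36 and 1.30 for $r=1,2,3$.

## 6 Discussion

For independent outcomes in large paired studies, $G_{r+1}$ is the exact limit of the improvement that a closed sensitivity analysis offers over the naive approach. An investigator can use it at the planning stage, with only the anticipated individual design sensitivities. A limiting value above $G_{r+1}(\gamma)$ must come from dependence among the outcomes. For one-sided tests, that dependence must violate association.

Except for Theorem 3, our statements about sensitivity values concern limits with fixed $K$ and fixed scoring rules. They are not deterministic bounds for a given sample. Two extremal problems remain open. With multiple controls we have found the largest gain only to first order in $\gamma-1$. With unequal $\gamma_k$, Theorem 2 has a sharp leading constant and a sharp exponential rate, but it does not give the exact maximum.

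# Supplementary Material

## A Proof of Proposition 1

Let $\hat h_\Gamma(w)$ be the sample version of $h_\Gamma(w)$. The model constrains each matched set separately, so
$$
\min_{\varrho\in\mathcal P_\Gamma}w^\top(t-\mu_\varrho)=B\hat h_\Gamma(w).\tag{5}
$$
All limits below hold almost surely.

Suppose that $1\le\Gamma<\tilde\Gamma(\mathcal J)$. Then $h_\Gamma(w)>0$ for some $w$ supported on $\mathcal J$. By (5), $\max_{k\in\mathcal J}|t_k-\mu_{k,\varrho}|$ eventually exceeds a positive multiple of $B$, uniformly in $\varrho$. Also, $\sigma^2_{k,\varrho}\le\sum_{b,i}q_{bik}^2=O(B)$. Hence $\mathcal J$ and all its supersets are eventually rejected.

Suppose instead that $\Gamma>\tilde\Gamma(\mathcal J)$, and choose $\Gamma'$ strictly between them. The probability vectors allowed at $\Gamma'$ lie in the relative interior of those allowed at $\Gamma$. Thus $e_\Gamma(x)>e_{\Gamma'}(x)$ for every nonconstant $x$. Nonsingularity gives $h_\Gamma(w)<h_{\Gamma'}(w)\le0$ on the unit sphere of $\mathbb R^{\mathcal J}$.

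The summands of $\hat h_\Gamma$ are Lipschitz in $w$ with an integrable constant. By the uniform law of large numbers, $\hat h_\Gamma$ is eventually negative on this whole sphere. By (5) and the separation theorem, the compact convex set $\{(t-\mu_\varrho)_{\mathcal J}:\varrho\in\mathcal P_\Gamma\}$ then contains zero. The variances are eventually positive, so $\mathcal J$ is not rejected.

These two conclusions give the limit of $\Gamma^*(\mathcal R,r)$. Applied to singletons, they show that the $k$th worst-case $p$-value tends to zero for $\Gamma<\gamma_k$ and eventually equals one for $\Gamma>\gamma_k$. This gives the naive limit. For pairs,
$$
x_1-e_\Gamma(x_1,x_2)=\frac{(x_1-x_2)^+-\Gamma(x_1-x_2)^-}{1+\Gamma},
$$
which yields (1).

For one-sided tests, restrict to $w\ge0$ and separate from the nonpositive orthant in place of $\{0\}$. The resulting configuration has nonpositive deviates, which do not lead to rejection because $\alpha<1/2$. ∎

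## B Proofs of results in Section 3

### B.1 Proof of Lemma 1

Put $\nu_k=EX_k^-$ and $\nu=\sum_k\nu_k$. If $\nu=0$, every $X_k$ vanishes, so assume $\nu>0$.

*Step 1: reduction to a count.* Let $\xi_k=\mathbf 1\{X_k>0\}$ and $\pi_k=E\xi_k$. Put $N=\sum_k\xi_k$ and $N_{-k}=N-\xi_k$. Let $M$ have the mixture law that gives weight $\nu_k/\nu$ to the law of $N_{-k}$. For $0\le j\le n-1$, independence gives
$$
\begin{aligned}
ES^-&\ge E[-S\,\mathbf 1\{N\le j\}]\\
&=\sum_k\big\{EX_k^-\,P(N_{-k}\le j)-EX_k^+\,P(N_{-k}\le j-1)\big\}\\
&\ge\nu\,\{P(M\le j)-\gamma P(M\le j-1)\}.
\end{aligned}\tag{6}
$$

*Step 2: the cases of equality.* Fix $1\le j\le n-1$, and take $X_k=\xi_k-j/n$ with $\pi_k=p_j$. Then
$$
\frac{EX_k^+}{EX_k^-}=\frac{p_j(n-j)}{(1-p_j)j}=\gamma,\qquad S=N-j.
$$
Both inequalities in (6) are equalities, so $ES^-=\nu f_j(p_j)$. In particular, $f_j(p_j)>0$. Since $ES=(\gamma-1)\nu$, the $j$th ratio in (2) equals $1+(\gamma-1)/f_j(p_j)$. This proves the stated relation between $G_n$ and $c_n$, and shows that neither constant can be improved.

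Returning to general $X_k$, we will prove
$$
\max_{0\le j\le n-1}\{P(M\le j)-\gamma P(M\le j-1)\}\ge c_n(\gamma).\tag{7}
$$
For fixed mixture weights, the left side is continuous in the $\pi_k$. We may therefore assume that $0<\pi_k<1$.

*Step 3: real zeros.* The generating polynomial of $M$ is
$$
Ez^M=\prod_{l=1}^n(1-\pi_l+\pi_lz)\ \sum_{k=1}^n\frac{\nu_k/\nu}{1-\pi_k+\pi_kz}.
$$
It has degree $n-1$ and positive coefficients. If ${\rm Im}\,z>0$, the product is nonzero and the sum has strictly negative imaginary part. All zeros are therefore real, as in the standard interlacing argument. By Newton's inequalities, the sequence
$$
u_i=P(M=i)\Big/\binom{n-1}{i}
$$
is log-concave. Thus $\tau_i=u_i/u_{i-1}$ is nonincreasing for $1\le i\le n-1$. Set $\tau_0=\infty$ and $\tau_n=0$.

*Step 4: a binomial comparison.* Comparisons of this kind go back to Hoeffding (1956); see also Gurvits (2008). Let $s_i=\gamma i/(n-i)$, with $s_0=0$ and $s_n=\infty$. These are the odds corresponding to $p_0=0,p_1,\ldots,p_n=1$.

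Take the largest $j\le n-1$ with $\tau_j\ge s_j$. Then $\tau_{j+1}<s_{j+1}$. The number $\tau=\max(\tau_{j+1},s_j)$ is positive and finite, and it lies in both $[\tau_{j+1},\tau_j]$ and $[s_j,s_{j+1}]$.

The first inclusion gives $u_i\le u_j\tau^{i-j}$ for all $i$. The second gives $p:=\tau/(1+\tau)\in[p_j,p_{j+1}]$. Hence there is a constant $C$ such that
$$
P(M=i)\le C\,P\{{\rm Bin}(n-1,p)=i\}\quad\text{for all }i,
$$
with equality at $i=j$. Summing over $i$ shows that $C\ge1$. It follows that
$$
P(M\le j)-\gamma P(M\le j-1)=P(M=j)-(\gamma-1)P(M<j)\ge Cf_j(p).\tag{8}
$$

*Step 5: minimizing over $p$.* Differentiation gives
$$
f_j'(p)=(n-1)\big[\gamma P\{{\rm Bin}(n-2,p)=j-1\}-P\{{\rm Bin}(n-2,p)=j\}\big].
$$
This changes sign at most once on $(0,1)$, and only from positive to negative. The minimum of $f_j$ on $[p_j,p_{j+1}]$ is therefore at an endpoint. For $j\le n-2$,
$$
f_{j+1}(p)-f_j(p)=P\{{\rm Bin}(n-1,p)=j+1\}-\gamma P\{{\rm Bin}(n-1,p)=j\}
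$$
vanishes at $p=p_{j+1}$. Also, $f_0(0)=f_{n-1}(1)=1\ge c_n(\gamma)$. Every endpoint value is thus at least $c_n(\gamma)$. Since $C\ge1$ and $c_n(\gamma)>0$, (8) proves (7).

Now (6) gives $ES^-\ge c_n(\gamma)\nu$. Finally, $ES\le(\gamma-1)\nu$, so
$$
ES^+=ES^-+ES\le\Big\{1+\frac{\gamma-1}{c_n(\gamma)}\Big\}ES^-=G_n(\gamma)ES^-.\qquad∎
$$

*Derivation of (3).* At $\gamma=1$,
$$
f_j(j/n)=P\{{\rm Bin}(n,j/n)=j\}=\frac{n!}{n^n}\,\frac{j^j}{j!}\,\frac{(n-j)^{n-j}}{(n-j)!}.
$$
The sequence $j^j/j!$ is log-convex because its successive ratios $(1+1/j)^j$ increase. The minimum therefore occurs at $j=\lfloor n/2\rfloor$, and $c_n(1)=\kappa_n$. Mean-zero variables satisfy $E|X|=2EX^-$, which gives (3).

### B.2 Proof of Theorem 1

Put $n=r+1$. Every $n$-element subset of $\mathcal R$ contains an outcome with $\gamma_k\ge\gamma$. This gives the lower bound.

Let $\mathcal J$ consist of $n$ outcomes in $\mathcal R$ with the smallest $\gamma_k$. For weights of either sign, the variables $X_k=w_kY_k$, $k\in\mathcal J$, satisfy the hypothesis of Lemma 1. By (1), $\tilde\Gamma(\mathcal J)\le G_n(\gamma)$. Example 1 attains the upper bound, since equal weights on any $n$ of its outcomes give the ratio $G_n(\gamma)$.

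To attain the lower bound, take independent nondegenerate differences. Let $Y_1$ have design sensitivity $\gamma$, let $r$ others have mean zero, and let the rest be strictly positive. The last group has $\gamma_k=\infty$. Adding independent mean-zero terms to $w_1Y_1$ preserves its mean and, by Jensen's inequality, cannot decrease its expected negative part. Since $ES^+/ES^-=1+ES/ES^-$, the first $n$ outcomes have joint design sensitivity $\gamma$.

Any law of $Y$ arises without hidden bias. Give every unit control response zero, draw its treated response from that law, and randomize treatment. ∎

### B.3 Proof of Theorem 2

We need a version of Szarek's (1976) inequality for asymmetric two-point variables. Its proof adapts the argument of Haagerup (1981) and uses his bound
$$
F(s):=\frac{2}{\pi\sqrt s}\int_0^\infty\frac{1-|\cos u|^s}{u^2}\,du\ \ge\ \frac1{\sqrt2},\qquad s\ge2.\tag{9}
$$

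**Lemma 2.** *Independent mean-zero variables $X_k$, each taking two values, satisfy $E|\sum_kX_k|\ge\{\tfrac12\sum_k(E|X_k|)^2\}^{1/2}$.*

*Proof.* Let $S=\sum_kX_k$ and $x_k=E|X_k|$, and normalize so that $\sum_kx_k^2=1$. Jensen's inequality gives $E|S|\ge\max_kx_k$. We may therefore assume that $s_k:=x_k^{-2}\ge2$ for all $k$.

Write $X_k=a_k(\xi_k-\theta_k)$, with $a_k>0$ and $\xi_k\sim{\rm Bernoulli}(\theta_k)$. Put $v_k=4\theta_k(1-\theta_k)\in(0,1]$. Then $x_k=a_kv_k/2$, and the characteristic function of $X_k$ satisfies
$$
|\varphi_k(t)|^2=1-v_k\sin^2(x_kt/v_k).
$$
The weighted arithmetic–geometric mean inequality gives $\prod_k|\varphi_k|\le\sum_kx_k^2|\varphi_k|^{s_k}$. Hence
$$
\begin{aligned}
E|S|&=\frac2\pi\int_0^\infty\frac{1-{\rm Re}\prod_k\varphi_k(t)}{t^2}\,dt\\
&\ge\sum_kx_k^2\,\frac{2x_k}{\pi v_k}\int_0^\infty\frac{1-(1-v_k\sin^2u)^{s_k/2}}{u^2}\,du.
\end{aligned}
$$
The function $y\mapsto1-(1-y)^{s_k/2}$ is concave on $[0,1]$ and vanishes at zero. The last numerator is therefore at least $v_k(1-|\cos u|^{s_k})$. By (9), $E|S|\ge\sum_kx_k^2F(s_k)\ge1/\sqrt2$. ∎

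To prove Theorem 2, fix $w\ne0$, discard its zero coordinates, and put $X_k=w_kY_k$ and $S=\sum_kX_k$. We make two changes, neither of which decreases $ES^+/ES^-$.

First, add a nonnegative constant to each $X_k$ so that $EX_k^+=\gamma_kEX_k^-$. Both expectations are then positive, because $X_k$ is nondegenerate, and $ES\ge0$. Second, replace $X_k$ by $E(X_k\mid\xi_k)$, where $\xi_k=\mathbf 1\{X_k>0\}$. This preserves $EX_k^\pm$ and $ES$. By Jensen's inequality it cannot increase $ES^-$.

We now have $X_k=a_k(\xi_k-\theta_k)$ with $a_k>0$ and $0<\theta_k<1$. Under the actual law $P$,
$$
P(\xi_k=1)=\frac{\gamma_k\theta_k}{1+\theta_k(\gamma_k-1)}.
$$
Let $Q$ make the $\xi_k$ independent Bernoulli$(\theta_k)$ variables. Put $\nu_k=a_k\theta_k(1-\theta_k)=E_QX_k^-$ and $A=E_QS^-$. Lemma 2 gives $(\sum_k\nu_k^2)^{1/2}\le\sqrt2A$. By the Cauchy–Schwarz inequality,
$$
E_PS=\sum_k\frac{\nu_k(\gamma_k-1)}{1+\theta_k(\gamma_k-1)}\le\sqrt2\,A\,\Big\{\sum_k(\gamma_k-1)^2\Big\}^{1/2}.\tag{10}
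$$

The definition of $\psi$ gives
$$
\log\frac{dP}{dQ}\ge\sum_k(\xi_k-\theta_k)\log\gamma_k-\sum_k\psi(\gamma_k).
$$
Changing $\xi_k$ changes $S^-$ by at most $a_k$, so $E_Q\{S^-(\xi_k-\theta_k)\}\ge-\nu_k$. Jensen's inequality under the probability measure $S^-dQ/A$ now yields
$$
\begin{aligned}
E_PS^-&\ge A\exp\Big\{-\frac1A\sum_k\nu_k\log\gamma_k-\sum_k\psi(\gamma_k)\Big\}\\
&\ge A\exp\Big[-\Big\{2\sum_k(\log\gamma_k)^2\Big\}^{1/2}-\sum_k\psi(\gamma_k)\Big].
\end{aligned}\tag{11}
$$
Dividing (10) by (11) and adding one proves the bound.

Two outcomes with common sensitivity $\gamma$ can attain $G_2(\gamma)=\gamma^2$. Letting $\gamma\downarrow1$ shows that the leading $\sqrt2$ is necessary.

For the claim about $\psi$, fix $\gamma>1$. Let $j/n$ tend to the maximizer $\theta\in(0,1)$ in the definition of $\psi(\gamma)$. The divergence of Bernoulli$(j/n)$ from Bernoulli$(p_j)$ is
$$
\log\{1+(j/n)(\gamma-1)\}-(j/n)\log\gamma\to\psi(\gamma).
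$$
Chernoff's bound gives $E(N_j-j)^-\le n\exp\{-n\psi(\gamma)+o(n)\}$. Also, $E(N_j-j)^+\ge np_j-j$, which is of order $n$. Therefore
$$
\log G_n(\gamma)\ge n\psi(\gamma)-o(n).\tag{12}
$$
Example 1 attains $G_n(\gamma)$, so $\psi(\gamma)$ cannot be reduced. ∎

### B.4 Proof of Proposition 2

Part (a) follows from Lemma 1, the continuity of $c_n$ at one, and Stirling's formula. For (b), Theorem 2 applied to Example 1 gives $\log G_n(\gamma)\le n\psi(\gamma)+O(\sqrt n)$. Combine this with (12).

For (c), the law of $N_j$ is proportional to $\gamma^N$ times the law of $N\sim{\rm Bin}(n,j/n)$. Under the latter law, $E(N-j)^+=E(N-j)^-$. The $j$th ratio in (2) is thus a weighted average of $\gamma^{j+1},\ldots,\gamma^n$ divided by a weighted average of $1,\ldots,\gamma^{j-1}$. All weights are positive. The ratio is below $\gamma^n$ unless $j=1=n-1$. ∎

### B.5 Proof of Proposition 3

Put $n=r+1$, choose $\mathcal J$ as in Section B.2, and let $S=w^\top Y_{\mathcal J}$. Write $E_0$ for expectation under the product of the marginals. Then $ES=E_0S$.

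*(a)* The assumed domination gives $ES^-\ge\lambda E_0S^-$. Lemma 1 gives $E_0S\le\{G_n(\gamma)-1\}E_0S^-$. Together these prove the bound.

For equality, take $j$ and $p_j$ from Example 1, and set $Y_k=\xi_k-j/n$ for $k\le n$. With probability $\lambda$, draw the $\xi_k$ as independent Bernoulli$(p_j)$ variables. Otherwise draw a count in $\{\lfloor np_j\rfloor,\lceil np_j\rceil\}$ with mean $np_j$, and place that many ones uniformly among the $n$ positions.

Both components have the same marginals. The second has $\sum_{k\le n}Y_k\ge0$, because $np_j\ge j$. Equal weights therefore give $ES^-=\lambda E_0S^-$ and attain the bound. Give the remaining outcomes independent, nondegenerate, strictly positive differences.

*(b)* For $w\ge0$, the variables $X_k=w_kY_k$ are associated. It suffices to show that $ES^-\ge E_0S^-$, a comparison due to Denuit et al. (2001). For completeness, let $T=X_2+\cdots+X_n$. For every real $c$,
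$$
E(c-X_1-T)^+=\int P(X_1\le u,\ T\le c-u)\,du\ge\int P(X_1\le u)P(T\le c-u)\,du.
$$
Replacing $X_1$ by an independent copy therefore cannot increase the left side. Condition on that copy and repeat with the remaining variables. Lemma 1 then gives the bound. Independent variables are associated, so Example 1 attains it. ∎

## C Proofs of results in Section 4

### C.1 Proof of Proposition 4

For $x\in\mathbb R^m$, put $d(x)=(2m)^{-1}\sum_i|x_i-\bar x|$. We have
$$
e_\Gamma(x)-\bar x=\max_{\omega\in[1,\Gamma]^m}\frac{\sum_i\omega_i(x_i-\bar x)}{\sum_i\omega_i}.
$$
The numerator has maximum $(\Gamma-1)m\,d(x)$, and the denominator lies in $[m,\Gamma m]$. Hence
$$
(1-\Gamma^{-1})d(x)\le e_\Gamma(x)-\bar x\le(\Gamma-1)d(x).\tag{13}
$$

Let $\mathcal J$ consist of $n$ outcomes in $\mathcal R$ with the smallest $\gamma_k$. Fix $w$ supported on $\mathcal J$, and put $\eta=\gamma-1$. Define
$$
X_{ik}=w_k(q_{ik}-\bar q_k),\qquad \delta_k=|EX_{1k}|,\qquad D_k=\frac1{2m}\sum_iE|X_{ik}|,
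$$
where $\bar q_k$ is the mean within the set. Apply the upper bound in (13) to outcome $k$, with either sign, and let $\Gamma\downarrow\gamma$. This gives $\delta_k\le\eta D_k$. Since $\sum_iX_{ik}=0$ and the controls are exchangeable, $\sum_i|EX_{ik}|=2\delta_k$.

Put $S_i=\sum_kX_{ik}$ and $D=\sum_kD_k$. Applying (3) after centering, and then the triangle inequality, gives
$$
E|S_i|\ge\kappa_n\sum_kE|X_{ik}|-(1+\kappa_n)\sum_k|EX_{ik}|.
$$
Sum over $i$ and use $(1+\kappa_n)/m\le1$ to obtain $E\,d(S_1,\ldots,S_m)\ge(\kappa_n-\eta)D$. The lower bound in (13) now gives
$$
h_\Gamma(w)\le D\{\eta-(1-\Gamma^{-1})(\kappa_n-\eta)\}.
$$
This is nonpositive when $\Gamma\ge1+\eta/(\kappa_n-2\eta)$, which proves the bound.

For sharpness, let every control have score zero, so that $q_1=Y$. With $S=w^\top Y$,
$$
h_\Gamma(w)=(m-1)\Big\{\frac{ES^+}{\Gamma+m-1}-\frac{\Gamma\,ES^-}{1+(m-1)\Gamma}\Big\}.
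$$
This is positive exactly when $ES^+/ES^-$ exceeds
$$
g(\Gamma)=1+\frac{\Gamma^2-1}{1+(m-1)\Gamma}.
$$
The function $g$ increases from $g(1)=1$ to infinity, and $g'(1)=2/m>0$. Take $Y$ from Example 1 with parameter $g(\gamma)$. The limiting naive value is $\gamma$, and the limiting closed value is $g^{-1}[G_n\{g(\gamma)\}]$. By Proposition 2(a), the latter has right derivative $1/\kappa_n$ at $\gamma=1$. ∎

### C.2 Proof of Theorem 3

Let $\mathcal J$ index the $n$ outcomes, put $\epsilon=\log\gamma$, and define
$$
L=\sum_{k\in\mathcal J}L_k,\qquad L_k=\log(dP_k/dP_k').
$$
Each $L_k$ lies in $[-\epsilon,\epsilon]$ and changes sign when the responses are exchanged. Relative to the symmetric law $(P_k+P_k')/2$, the law $P_k$ has density $1+\tanh(L_k/2)$. Hence $0\le EL_k\le\epsilon^2/2$.

Let $\mathcal A=\{|L|\le\log\Gamma\}$. If $\Gamma\ge\gamma^n$, then $P(\mathcal A^c)=0$. Under the second condition of the theorem, Hoeffding's inequality gives $P(\mathcal A^c)\le\beta/B$.

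Let $Q$ be the law of one pair's responses on all $K$ outcomes, conditional on $\mathcal A$. The event $\mathcal A$ is invariant under exchange. The marginal $Q_{\mathcal J}$ therefore has density $e^L$ relative to its exchanged version $Q'_{\mathcal J}$.

We construct a study that generates $Q$ and has no effects in $\mathcal J$. Independently for each pair:

1. Draw $(a_1,a_2)$ from $(Q_{\mathcal J}+Q'_{\mathcal J})/2$. On $\mathcal J$, give unit $i$ the response vector $a_i$ under both treatment and control.
2. Outside $\mathcal J$, draw unit 1's treated responses and unit 2's control responses from $Q$ conditional on $(a_1,a_2)$. Draw unit 2's treated responses and unit 1's control responses from $Q$ conditional on $(a_2,a_1)$.
3. Given all potential outcomes, treat unit 1 with probability $e^{L(a_1,a_2)}/\{1+e^{L(a_1,a_2)}\}$, and otherwise treat unit 2.

The assignment probabilities belong to $\mathcal P_\Gamma$. Conditional on either assignment, the treated–control responses have law $Q$. In this study $V(\mathcal R)\ge n>r$, so validity gives $Q^{\otimes B}(\hat v\le r)\le\alpha$. Consequently,
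$$
P(\hat v\le r)\le Q^{\otimes B}(\hat v\le r)+B\,P(\mathcal A^c)\le\alpha+B\,P(\mathcal A^c).
$$
Both assertions follow. ∎

## D Additional details for Section 5

With $s=\gamma j/(n-j)$, the $j$th ratio in (2) is
$$
\frac{\sum_{i>j}(i-j)\binom ni s^i}{\sum_{i<j}(j-i)\binom ni s^i}.
$$
For $n=2$ it equals $\gamma^2$. For $n=3$ the two ratios are $\gamma^2(\gamma+3)/4$ and $4\gamma^3/(3\gamma+1)$. The first is at least the second because $(\gamma+3)(3\gamma+1)-16\gamma=3(\gamma-1)^2$.

For $n=4$ the three ratios are
$$
\frac{\gamma^2(\gamma^2+8\gamma+18)}{27},\qquad\frac{\gamma^3(\gamma+2)}{2\gamma+1},\qquad\frac{27\gamma^4}{18\gamma^2+8\gamma+1}.
$$
The first minus the second has the sign of $(\gamma-1)(\gamma^2-4\gamma-9)$. The second minus the third has the sign of $(\gamma-1)(9\gamma^2+4\gamma-1)$. These comparisons give the stated formula for $G_4$.
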